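\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}\left(#1 \,\middle\|\, #2\right)}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\hSNR}{\widehat{\mathrm{SNR}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{Which ELBOs Dull Occam's Razor, and by How Much}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperparameters are often learned by maximizing the \emph{evidence lower bound} (ELBO) in place of the evidence. For Bayesian linear regression with an identity prior, Harvey, Pleiss, and Hughes showed that one variational EM step gives a smaller signal-to-noise ratio (SNR) with a diagonal covariance, or a special low-rank plus diagonal covariance, than with a full one. We determine when such a comparison holds at the global optimum. For any Gaussian prior, a scale-free covariance family never overestimates the SNR if and only if its precision matrices are closed under adding multiples of the prior precision. Under this condition, importance-weighted and R\'enyi bounds cannot overestimate it either. The condition fails for Kronecker and banded covariances. It also fails for diagonal covariances under every correlated prior, which disproves a conjecture of those authors. We then quantify the bias. With $N$ observations, $R>N+k$ features of equal norm, and a rank-$k$ plus diagonal covariance, the learned SNR is below $R/(R-N-k)$ whatever the targets are. This ceiling is sharp up to a factor $1-1/N$.
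\end{abstract}

\section{INTRODUCTION}

The marginal likelihood, or \emph{evidence}, trades data fit against model complexity, and so offers a way to choose hyperparameters without a validation set \citep{mackay1992}. Variational inference (VI) replaces it with the \emph{evidence lower bound} (ELBO). The gap between the two depends on the hyperparameters, so the ELBO favors values at which the posterior is easy to approximate \citep{turner2011}. We would like to know the direction and size of this bias.

\citet{harvey2026} studied its direction for Bayesian linear regression, in terms of the signal-to-noise ratio (SNR). They compare a single variational EM update under a restricted Gaussian family with the full-rank update from the same starting point. A diagonal covariance lowers the SNR. So does a low-rank plus diagonal (LRD) covariance whose diagonal part has $k$ zeros, where $k$ is the rank. A low-rank covariance with small fixed jitter raises it. Their argument rests on an inequality for the training set predictive variance, proved in the diagonal case by \citet{odgers2026}.

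These results leave several questions open. Two runs no longer share a starting point after one update, so the comparison does not order the hyperparameters that are finally learned. It gives no size for the bias. It assumes an isotropic prior, and \citet{harvey2026} conjecture that it carries over to general priors. They also leave other covariance structures untreated, and suggest importance-weighted and R\'enyi bounds as possible remedies.

In this paper, we compare global optima through the variational gap (Sec.~\ref{sec:gap}). Our main result is a characterization. A scale-free family never overestimates the SNR \emph{if and only if} it is closed under moving its precision matrices toward the prior precision (Cor.~\ref{cor:under} and Thm.~\ref{thm:converse}). Tab.~\ref{tab:summary} lists the consequences. For the whole LRD family, we then prove two upper bounds on the learned SNR, one of which does not depend on the targets (Thm.~\ref{thm:ceiling}). An exactly solvable design shows that both are sharp (Sec.~\ref{sec:sharp}).

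\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Structure of $q(w)$ & Prior covariance & Learned SNR vs.\ the evidence's \\
\midrule
Diagonal, block-diagonal, LRD & diagonal & never higher (Cor.~\ref{cor:stable}) \\
Sparse precision, LRD precision & diagonal & never higher (Cor.~\ref{cor:stable}) \\
Diagonal, LRD with $k\le R-2$ & any non-diagonal & higher on some data (Cor.~\ref{cor:unstable}) \\
Kronecker, banded covariance & identity & higher on some data (Cor.~\ref{cor:unstable}) \\
Low-rank with fixed jitter & identity & higher exactly below a threshold (Thm.~\ref{thm:lr}) \\
\bottomrule
\end{tabular}
\caption{Bias at the global optimum of the ELBO. The first two rows also hold for importance-weighted and R\'enyi bounds. \textbf{The direction of the bias depends on the family and the prior together.}}
\label{tab:summary}
\end{table}

\section{BACKGROUND}

Fix a nonzero design matrix $\Phi\in\mathbb{R}^{N\times R}$ and a nonzero target vector $y\in\mathbb{R}^N$. We assume nothing about how they were generated.

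\textbf{Prior and Likelihood.}
The model is
\begin{align}
p(w)=\cN(w\mid 0,\Sigma_p),\qquad p(y|w)=\cN(y\mid\sigma_f\Phi w,\sigma_n^2I_N),
\end{align}
where $\Sigma_p\succ0$ is fixed and the hyperparameters $\sigma=\{\sigma_f,\sigma_n\}$ range over $\sigma_f\ge0$ and $\sigma_n>0$. Write
\begin{align}
P=\Sigma_p^{-1},\qquad G=\Phi^\top\Phi,\qquad K=\Phi\Sigma_p\Phi^\top,\qquad \rho=\sigma_f^2/\sigma_n^2.
\end{align}
As in \citet{harvey2026}, $\SNR=\rho\tr(K)/N$. Comparing SNRs is thus the same as comparing values of $\rho$.

\textbf{Posterior.}
The posterior is $\cN(\mu,\Lambda_\rho^{-1})$, with $\Lambda_\rho=P+\rho G$ and $\mu=\frac{\sigma_f}{\sigma_n^2}\Lambda_\rho^{-1}\Phi^\top y$. Its residual is $y-\sigma_f\Phi\mu=(I+\rho K)^{-1}y$.

\textbf{Marginal Likelihood.}
The evidence is $p(y)=\cN(y\mid0,\sigma_n^2(I+\rho K))$. Let $\lambda_i$ be the eigenvalues of $K$, and $\tilde y_i$ the coordinates of $y$ in an orthonormal eigenbasis. At fixed $\rho$, the unique best noise variance is $\sigma_n^2=L(\rho)/N$. Up to a constant, the log evidence is then $\ell(\rho)$, where
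\begin{align}
\label{eq:profile}
L(\rho)=\sum_{i=1}^N\frac{\tilde y_i^2}{1+\rho\lambda_i},\qquad
\ell(\rho)=-\frac N2\log L(\rho)-\frac12\sum_{i=1}^N\log(1+\rho\lambda_i).
\end{align}
Differentiating gives
\begin{align}
\label{eq:score}
2\rho\,\ell'(\rho)=\Gamma(\rho)-\gamma(\rho),\qquad
\Gamma(\rho)=\frac{N}{L(\rho)}\sum_{i}\frac{\tilde y_i^2\,\rho\lambda_i}{(1+\rho\lambda_i)^2},\qquad
\gamma(\rho)=\sum_i\frac{\rho\lambda_i}{1+\rho\lambda_i}.
\end{align}
Let $\rho^*$ be the largest global maximizer of $\ell$ on $[0,\infty)$, with $\rho^*=\infty$ if no largest maximizer exists. Stars always refer to this evidence optimum, and ``underestimate'' and ``overestimate'' are relative to it. The number $\gamma^*=\gamma(\rho^*)$ is the effective number of parameters of \citet{mackay1992}.

\textbf{Approximate Posterior.}
We take $q(w)=\cN(m,S)$ with $m$ free and $S\in\cF$. A \emph{family} $\cF$ is a nonempty, relatively closed set of positive definite matrices. It is \emph{scale-free} if $cS\in\cF$ whenever $S\in\cF$ and $c>0$. The LRD family \citep{ong2018} is
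\begin{align}
\cF_k=\left\{VV^\top+D\succ0:\ V\in\mathbb{R}^{R\times k},\ D=\diag(s_1^2,\dots,s_R^2)\right\},
\end{align}
so $\cF_0$ is the diagonal family. \citet{harvey2026} set $s_1=\dots=s_k=0$, which we call the \emph{anchored} family. Equivalently, the trailing $(R-k)\times(R-k)$ block of $S^{-1}$ is diagonal. For $1\le k\le R-2$ this is a real restriction, even up to permutation: $I+11^\top$ lies in $\cF_k$, and its inverse has no zero entry.

\textbf{Variational Objectives.}
We consider objectives of the form
\begin{align}
\label{eq:objective}
J(m,S,\sigma)=\log p(y)-\cD\big(q(w),\,p(w|y)\big).
\end{align}
We call $J$ \emph{admissible} if $\cD$ takes values in $[0,\infty]$ and obeys the data processing inequality $\cD(\cT q,\cT p)\le\cD(q,p)$ for Markov kernels $\cT$. The ELBO is the case $\cD=D_{\mathrm{KL}}$. The importance-weighted ELBO with any number of samples \citep{burda2016} and the R\'enyi bound of any order $\alpha>0$ \citep{li2016} are also admissible (App.~\ref{app:prelim}). Hats denote a global maximizer of $J$ over $(m,S,\sigma)$, with finite value, unless we say otherwise.

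\section{ANALYZING THE LEARNED SNR WITH THE VARIATIONAL GAP}
\label{sec:gap}

Define the \emph{variational gap}
\begin{align}
\Delta(\rho)=\inf_{m,\ S\in\cF}\ \cD\big(\cN(m,S),\,\cN(\mu,\Lambda_\rho^{-1})\big).
\end{align}
Applying data processing to a translation and its inverse shows that the infimum does not depend on $\mu$. So the gap does not depend on $y$, and it depends on $\sigma$ only through $\rho$. This allows a standard argument from monotone comparative statics \citep{topkis1978}.

\begin{theorem}[A nondecreasing gap implies a lower learned SNR]
\label{thm:compare}
For any admissible objective, $\hat\rho$ maximizes $\ell-\Delta$, and $\hat\sigma_n^2=L(\hat\rho)/N$. If $\Delta$ is nondecreasing, then $\hSNR\le\SNR^*$. If also $\rho^*<\infty$, then
\begin{align}
\hat\sigma_n^2\ge(\sigma_n^*)^2,\qquad \hat\sigma_f^2\le(\sigma_f^*)^2,
\end{align}
and the training mean squared error (MSE) of the posterior mean is at least as large at $\hat\sigma$ as at $\sigma^*$.
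\end{theorem}

\textit{Proof.}
The supremum of $J$ over $(m,S)$ is $\log p(y)-\Delta(\rho)$. Maximizing over $\sigma_n$ at fixed $\rho$ gives the first claim. If $\hat\rho>\rho^*$, then $\ell(\hat\rho)<\ell(\rho^*)$ and $\Delta(\rho^*)\le\Delta(\hat\rho)<\infty$, which contradicts optimality. Finally, $\sigma_n^2=L(\rho)/N$ is nonincreasing in $\rho$, and $\sigma_f^2=\rho L(\rho)/N$ is increasing. The MSE equals $\frac1N\sum_i\tilde y_i^2/(1+\rho\lambda_i)^2$, which is nonincreasing, as noted by \citet[Thm.~1]{harvey2026}.~$\blacksquare$

\section{UNDERESTIMATING THE SNR}

We first give a condition on the family that makes the gap nondecreasing. We then bound the learned SNR for LRD covariances.

\subsection{Stable Families}

Call $\cF$ \emph{stable} for the prior if
\begin{align}
\label{eq:stable}
\big(tS^{-1}+(1-t)P\big)^{-1}\in\cF\qquad\text{for all $S\in\cF$ and $t\in(0,1)$.}
\end{align}
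By closedness, this then holds at $t=0$ as well. For a scale-free family, stability says that $(S^{-1}+uP)^{-1}\in\cF$ for all $S\in\cF$ and $u>0$.

\begin{theorem}[Stable families have a nondecreasing gap]
\label{thm:monotone}
If $\cF$ is stable, then $\Delta$ is nondecreasing for every design and every admissible objective. For the ELBO, each $\rho>0$ has a constant $c>0$ such that
\begin{align}
\label{eq:strict}
\Delta(t\rho)\le\big(1-c(1-t)\big)\Delta(\rho)\qquad\text{for all $t\in[0,1]$.}
\end{align}
\end{theorem}

\textit{Proof Sketch.}
Lowering the SNR moves the posterior precision toward the prior, because $\Lambda_{t\rho}=t\Lambda_\rho+(1-t)P$. Stability lets us move the precision of $q$ in the same way. We construct one Gaussian channel that performs both moves, and apply data processing. See App.~\ref{app:monotone}.

\begin{corollary}[Stable families underestimate the SNR at the global optimum]
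\label{cor:under}
If $\cF$ is stable, then $\hSNR\le\SNR^*$ for every dataset and every admissible objective, and the other conclusions of Thm.~\ref{thm:compare} hold. For the ELBO, $\hSNR<\SNR^*$ whenever $0<\rho^*<\infty$ and $\Lambda_{\rho^*}^{-1}\notin\cF$.
\end{corollary}

\textit{Proof.}
Combine Thms.~\ref{thm:compare} and~\ref{thm:monotone}. In the last case, $\ell'(\rho^*)=0$ and $\Delta(\rho^*)>0$. Moving from $\rho^*$ to $t\rho^*$ costs $O((1-t)^2)$ in $\ell$ and saves at least $c(1-t)\Delta(\rho^*)$ in $\Delta$. So $\rho^*$ does not maximize $\ell-\Delta$.~$\blacksquare$

\begin{corollary}[Common families are stable for diagonal priors]
\label{cor:stable}
Let $\Sigma_p$ be diagonal. Then Cor.~\ref{cor:under} applies to:
\begin{enumerate}
\item[(a)] any fixed pattern of off-diagonal zeros in $S^{-1}$, including the diagonal, block-diagonal, and anchored families;
\item[(b)] the LRD family $\cF_k$, and the LRD precision family $\{S:S^{-1}\in\cF_k\}$, for every $k$.
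\end{enumerate}
Moreover, for the anchored families, every ELBO-optimal SNR at rank $k$ is at most the largest one at rank $k+1$, when that exists.
\end{corollary}

\textit{Proof.} See App.~\ref{app:stable}.

The last claim explains the rise of the learned SNR with rank in the experiments of \citet[Fig.~1]{harvey2026}.

\subsection{Low-Rank Plus Diagonal Covariance}

Let $\Sigma_p$ be diagonal and $0\le k<R$. Sort the feature energies $(\Sigma_p)_{rr}G_{rr}$ as $d_1\ge\dots\ge d_R$, and define
\begin{align}
T_j=\sum_{r>j}d_r,\qquad \psi_k(\rho)=\sum_{r>k}\frac{\rho d_r}{1+\rho d_r}.
\end{align}
Thus $T_0=\tr(K)$. We have no closed form for the optimal covariance in $\cF_k$, so we argue from the first-order conditions in $(V,s)$. The optimal anchored covariance also satisfies these conditions, because the derivative in $s_r$ vanishes at $s_r=0$.

\begin{theorem}[LRD VI has a floor on the training set predictive variance]
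\label{thm:floor}
Fix $\sigma$. If the ELBO is stationary in $(V,s)$ at $S\in\cF_k$, then
\begin{align}
\rho\tr(\Phi^\top\Phi S)\ge\psi_k(\rho).
\end{align}
\end{theorem}

\textit{Proof Sketch.}
With an identity prior, stationarity gives $\rho\tr(GS)=R-\tr(S)$. We split $S$ into a part of rank $j\le k$ with trace at most $j$, and a part of rank $R-j$ that lies below the optimal diagonal covariance. See App.~\ref{app:floor}.

\begin{theorem}[LRD VI has a ceiling on the SNR]
\label{thm:ceiling}
Consider the ELBO over $\cF_k$ or over its anchored subfamily.
\begin{enumerate}
\item[(a)] Suppose $T_{N+k}>0$. For every $y$, every point that is stationary in $(m,V,s,\sigma_n)$ satisfies
\begin{align}
\label{eq:ceiling}
\hSNR<\frac{T_0}{T_{N+k}}.
\end{align}
This covers all local and global maximizers.
\item[(b)] Suppose $0<\rho^*<\infty$ and $T_k>0$. Every global maximizer satisfies $\hat\rho\,\psi_k(\hat\rho)\le\rho^*\gamma^*$, and hence
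\begin{align}
\label{eq:ratio}
\frac{\hSNR}{\SNR^*}\le\frac{\gamma^*d_{k+1}}{T_k}+\sqrt{\frac{\gamma^*T_0}{N\,\SNR^*\,T_k}}.
\end{align}
\end{enumerate}
\end{theorem}

\textit{Proof Sketch.}
The learned noise variance must cover both the residuals and the predictive variance, which forces $\rho\tr(GS)<N$. At a global maximizer, $\rho\tr(GS)$ equals $\Gamma(\rho)$, and $\rho\Gamma(\rho)$ is nondecreasing. Both parts then follow from Thm.~\ref{thm:floor}. See App.~\ref{app:ceiling}.

\textbf{Implications.}
When all features have the same energy, the two bounds read
\begin{align}
\label{eq:equal}
\hSNR<\frac{R}{R-N-k},\qquad
\frac{\hSNR}{\SNR^*}\le\frac{\gamma^*}{R-k}+\sqrt{\frac{\gamma^*R}{(R-k)\,N\,\SNR^*}}.
\end{align}
A wide model can therefore never report much more signal than noise, even for noiseless data. Take $N=20$ and $R=1{,}024$, the sizes at which \citet{harvey2026} generate data with $\sigma_f^2/\sigma_n^2=100$. With equal energies, the learned SNR is below $1.02$ for a diagonal covariance and below $2.1$ at rank $512$. (Their random features have unequal energies, for which Eq.~\eqref{eq:ceiling} applies.)

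Extra rank helps slowly. With equal energies, the first inequality in part (b) shows that reaching even half of $\SNR^*$ requires
\begin{align}
k\ge R-2\gamma^*-\frac{4\gamma^*R}{N\,\SNR^*}.
\end{align}

\section{OVERESTIMATING THE SNR}

We next show that stability is necessary for scale-free families. We then treat the low-rank family, which is not scale-free.

\subsection{Unstable Families}

\begin{theorem}[Every unstable scale-free family overestimates the SNR on some dataset]
\label{thm:converse}
Let $\cF$ be scale-free and not stable. There is a dataset with $N=R+1$ on which the evidence has a unique maximizer with $0<\rho^*<\infty$, the ELBO attains its maximum, and every global maximizer of the ELBO has $\hSNR>\SNR^*$.
\end{theorem}

\textit{Proof Sketch.}
Take $G=S^{-1}$ for some $S$ that violates Eq.~\eqref{eq:stable}. The gap is then positive at some $\rho$ and tends to zero as $\rho\to\infty$. A local decrease in the gap does not locate the global maximizer, so we select the targets by an auxiliary minimization that does. See App.~\ref{app:converse}.

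Together with Cor.~\ref{cor:under}, this proves the characterization. \emph{For a scale-free family, the ELBO gives $\hSNR\le\SNR^*$ on all datasets if and only if the family is stable. In that case every admissible objective does too.}

\begin{corollary}[Correlated priors and other covariance structures can reverse the bias]
\label{cor:unstable}
Thm.~\ref{thm:converse} applies to:
\begin{enumerate}
\item[(a)] $\cF_k$ with $0\le k\le R-2$, for every non-diagonal $\Sigma_p$;
\item[(b)] Kronecker covariances $A\otimes B$ with both factors of size at least two, for $\Sigma_p=I$;
\item[(c)] banded covariances ($S_{ij}=0$ for $|i-j|>b$) with $1\le b\le R-2$, for $\Sigma_p=I$.
\end{enumerate}
The factor of overestimation is unbounded. For each $\kappa>1$, there are a prior with condition number $\kappa$ and a dataset with $R=2$ and $N=3$ on which the diagonal ELBO gives $\hSNR/\SNR^*\ge\sqrt\kappa/2-1$.
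\end{corollary}

\textit{Proof.} See App.~\ref{app:unstable}.

So the extension to general priors conjectured by \citet{harvey2026} is false. For diagonal VI, and for LRD VI with $k\le R-2$, underestimation on all datasets holds exactly when the prior is diagonal.

\subsection{Low-Rank Covariance}

Let $\Sigma_p=I$. The low-rank family of \citet{harvey2026} is the anchored family with $s_{k+1}^2=\dots=s_R^2=\epsilon$, for a fixed jitter $\epsilon\in(0,1)$. Let $\nu_1,\dots,\nu_{R-k}$ be the eigenvalues of the trailing $(R-k)\times(R-k)$ block of $G$, and assume they are not all zero. Let $\rho_\epsilon>0$ be the unique solution of
\begin{align}
\sum_j\frac{\nu_j}{1+\rho_\epsilon\nu_j}=\epsilon\sum_j\nu_j.
\end{align}

\begin{theorem}[Low-rank VI overestimates the SNR exactly below a threshold]
\label{thm:lr}
If $0<\rho^*<\infty$, then every global maximizer of the low-rank ELBO satisfies
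$\operatorname{sign}(\hat\rho-\rho^*)=\operatorname{sign}(\rho_\epsilon-\rho^*)$.
\end{theorem}

\textit{Proof.}
By Eq.~\eqref{eq:anchoredgap} in App.~\ref{app:prelim}, $2\Delta'(\rho)=\sum_j\nu_j\big(\epsilon-(1+\rho\nu_j)^{-1}\big)$, which has the sign of $\rho-\rho_\epsilon$. Suppose $\rho^*<\rho_\epsilon$. Each $\rho<\rho^*$ has no more evidence and a strictly larger gap than $\rho^*$. Also $(\ell-\Delta)'(\rho^*)>0$. Hence $\hat\rho>\rho^*$. The case $\rho^*>\rho_\epsilon$ is symmetric. If $\rho^*=\rho_\epsilon$, this point maximizes $\ell$ and uniquely minimizes $\Delta$.~$\blacksquare$

The inequality $\rho^*\le\rho_\epsilon$ is the jitter condition in the proof of \citet[Thm.~10]{harvey2026}, evaluated at the evidence optimum. Thm.~\ref{thm:lr} shows that their sufficient condition for one step is necessary and sufficient at the global optimum.

\section{SHARPNESS RESULTS}
\label{sec:sharp}

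Let $\Sigma_p=I$ and $\Phi=v1_R^\top$ for a unit vector $v\in\mathbb{R}^N$, so that every $d_r=1$. \citet{odgers2026} use a rank-one design of this kind to study diagonal VI at fixed hyperparameters. We solve the nonconvex problem over all of $\cF_k$. Write $n=R-k\ge1$.

\begin{theorem}[Exact gap of LRD VI for repeated features]
\label{thm:exact}
For this design, the ELBO gap of $\cF_k$ is
\begin{align}
\Delta(\rho)=\tfrac12\big(n\log(1+\rho)-\log(1+n\rho)\big).
\end{align}
\end{theorem}

\textit{Proof Sketch.}
The anchored family attains this value. For the lower bound, we eliminate $V$ by eigenvalue interlacing. We then show that the $n$ remaining eigenvalues are those of an $n$-dimensional diagonal VI problem with larger features. See App.~\ref{app:exact}.

\begin{corollary}[Both parts of Thm.~\ref{thm:ceiling} are sharp]
\label{cor:sharp}
Consider the ELBO over $\cF_k$ for this design, with $N\ge2$.
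\begin{enumerate}
\item[(a)] Let $y=v$. If $k<R-N$, a global maximizer exists, and each one satisfies
\begin{align}
\Big(1-\frac1N\Big)\frac{R}{R-N-k}\le\hSNR<\frac{R}{R-N-k}.
\end{align}
If $k\ge R-N$, then $\ell-\Delta$ is strictly increasing on $[0,\infty)$, so the ELBO drives the SNR to infinity.
\item[(b)] Fix $s_0,c>0$, and let $N\to\infty$ with any $R$ and $k$ such that $R-k\ge cR$. There are targets with $\SNR^*=s_0$ for which $\hat\rho\,\psi_k(\hat\rho)/(\rho^*\gamma^*)\to1$.
\end{enumerate}
\end{corollary}

\textit{Proof.} See App.~\ref{app:sharp}.

\section{DISCUSSION AND RELATED WORK}

\textbf{How does this relate to the predictive variance inequality?}
The inequality $\tr(GS)\ge\tr(G\Lambda_\rho^{-1})$ is known for the optimal diagonal covariance \citep[Thm.~3.7]{odgers2026} and the optimal anchored covariance \citep[Thm.~6]{harvey2026}. Thm.~\ref{thm:monotone} extends it to every stable family. Let $S$ be ELBO-optimal at $\rho$, and put $f(x)=\KL{\cN(0,S)}{\cN(0,\Lambda_x^{-1})}$. For $x\ge\rho$, we have $f(x)\ge\Delta(x)\ge\Delta(\rho)=f(\rho)$. Hence $0\le2f'(\rho)=\tr(GS)-\tr(G\Lambda_\rho^{-1})$.

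\textbf{Do tighter bounds change the direction of the bias?}
Not for a stable family, although they may reduce its size. Adding a common positive semidefinite matrix to two positive definite matrices is known to contract their Riemannian distance \citep{bougerol1993} and their S-divergence \citep{sra2016}. Our proof of Thm.~\ref{thm:monotone} realizes the same contraction as a garbling in the sense of \citet{blackwell1953}. This is why one argument covers all admissible objectives.

\textbf{Does more data remove the bias?}
\citet{harvey2026} observe that it fades as $N$ grows with $R$ fixed. \citet{mukherjee2023} prove consistency of mean-field empirical Bayes under conditions on the design, and \citet{lee2026} obtain rates for designs with independent entries and $R=o(N)$. Strongly correlated features can behave differently. Suppose the energies are equal, $\SNR^*$ and $1-k/R$ stay bounded away from zero, and $\gamma^*=o(\min(N,R))$. Then Eq.~\eqref{eq:equal} gives $\hSNR/\SNR^*\to0$, however large $N/R$ is.

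\textbf{Which structure avoids the ceiling?}
With a diagonal prior, the exact posterior \emph{precision} is diagonal plus rank at most $N$. The LRD precision family \citep{mishkin2018} is therefore exact at $k=\operatorname{rank}(\Phi)$. With equal energies, the LRD covariance family needs $k\ge R-N$ just to remove the ceiling. Kronecker covariances \citep{louizos2016} lose even the guarantee on the direction of the bias.

\textbf{Does learning the prior variance help?}
Not for a scale-free family. If the prior covariance is $\tau\Sigma_p$, the substitution $w=\sqrt\tau\,w'$ preserves the family and absorbs $\tau$ into $\sigma_f^2$. The globally optimal SNRs are unchanged.

\section{CONCLUSION}

For scale-free Gaussian families, one closure property decides whether the ELBO can ever overestimate the SNR in Bayesian linear regression. LRD covariances have this property under diagonal priors. In wide models, their learned SNR is also capped by a constant that does not depend on the targets.

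\textbf{Limitations.}
(1) We treat only Gaussian linear regression with Gaussian approximations.
(2) The characterization concerns global optima, which an optimizer may miss. The ceiling in Eq.~\eqref{eq:ceiling} does hold at all stationary points.
(3) For an unstable family, we prove overestimation on some dataset and do not say how often it occurs.
(4) We bound the size of the bias only for the ELBO with diagonal or LRD covariances.

\begin{thebibliography}{99}
\bibitem[Blackwell(1953)]{blackwell1953} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.
\bibitem[Bougerol(1993)]{bougerol1993} P.~Bougerol. Kalman filtering with random coefficients and contractions. \emph{SIAM Journal on Control and Optimization}, 31, 1993.
\bibitem[Burda et~al.(2016)]{burda2016} Y.~Burda, R.~Grosse, and R.~Salakhutdinov. Importance weighted autoencoders. In \emph{ICLR}, 2016.
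\bibitem[Golub(1973)]{golub1973} G.~H. Golub. Some modified matrix eigenvalue problems. \emph{SIAM Review}, 15, 1973.
\bibitem[Harvey et~al.(2026)]{harvey2026} E.~Harvey, G.~Pleiss, and M.~C. Hughes. Occam's razor is only as sharp as your ELBO. arXiv:2604.25984, 2026.
\bibitem[J\"oreskog(1967)]{joreskog1967} K.~G. J\"oreskog. Some contributions to maximum likelihood factor analysis. \emph{Psychometrika}, 32, 1967.
\bibitem[Lee and Deb(2026)]{lee2026} S.~Lee and N.~Deb. Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842, 2026.
\bibitem[Li and Turner(2016)]{li2016} Y.~Li and R.~E. Turner. R\'enyi divergence variational inference. In \emph{NeurIPS}, 2016.
\bibitem[Louizos and Welling(2016)]{louizos2016} C.~Louizos and M.~Welling. Structured and efficient variational deep learning with matrix Gaussian posteriors. In \emph{ICML}, 2016.
\bibitem[MacKay(1992)]{mackay1992} D.~J.~C. MacKay. Bayesian interpolation. \emph{Neural Computation}, 4, 1992.
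\bibitem[Mishkin et~al.(2018)]{mishkin2018} A.~Mishkin, F.~Kunstner, D.~Nielsen, M.~Schmidt, and M.~E. Khan. SLANG: Fast structured covariance approximations for Bayesian deep learning with natural gradient. In \emph{NeurIPS}, 2018.
\bibitem[Mukherjee et~al.(2023)]{mukherjee2023} S.~Mukherjee, B.~Sen, and S.~Sen. A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843, 2023.
\bibitem[Odgers et~al.(2026)]{odgers2026} J.~Odgers, B.~Riegler, S.~Swaroop, and V.~Fortuin. Gaussian mean field variational inference can overestimate predictive variance. In \emph{ICML}, 2026. arXiv:2606.25745.
\bibitem[Ong et~al.(2018)]{ong2018} V.~M.-H. Ong, D.~J. Nott, and M.~S. Smith. Gaussian variational approximation with a factor covariance structure. \emph{Journal of Computational and Graphical Statistics}, 27, 2018.
\bibitem[Shapiro(1982)]{shapiro1982} A.~Shapiro. Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. \emph{Psychometrika}, 47, 1982.
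\bibitem[Sra(2016)]{sra2016} S.~Sra. Positive definite matrices and the S-divergence. \emph{Proceedings of the American Mathematical Society}, 144, 2016.
\bibitem[Topkis(1978)]{topkis1978} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 1978.
\bibitem[Turner and Sahani(2011)]{turner2011} R.~E. Turner and M.~Sahani. Two problems with variational expectation maximisation for time series models. In \emph{Bayesian Time Series Models}. Cambridge University Press, 2011.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{OBJECTIVES AND CLOSED-FORM GAPS}
\label{app:prelim}

\textbf{Admissibility.}
Let $r=dp/dq$, where $p$ is the posterior. The importance-weighted bound with $M$ samples and the R\'enyi bound of order $\alpha\ne1$ have the form of Eq.~\eqref{eq:objective}, with
\begin{align}
\cD=-\mathbb{E}\log\frac1M\sum_{j=1}^Mr(w_j)
\qquad\text{and}\qquad
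\cD=\frac{1}{\alpha-1}\log\mathbb{E}\,r(w_1)^{1-\alpha},
\end{align}
where the $w_j$ are independent draws from $q$. The ELBO is the case $M=1$, and also the R\'enyi bound of order one. Both quantities are nonnegative by Jensen's inequality.

Data processing follows by the usual argument. Draw $w_j'\sim\cT(\cdot|w_j)$ independently. Since $\mathbb{E}[r(w_j)1_A(w_j')]=\cT p(A)$ for every measurable $A$,
\begin{align}
\mathbb{E}\big[r(w_j)\mid w_1',\dots,w_M'\big]=\frac{d\cT p}{d\cT q}(w_j').
\end{align}
Now apply the conditional Jensen inequality. The logarithm is concave, and $x^{1-\alpha}$ is concave for $0<\alpha<1$ and convex for $\alpha>1$.

\textbf{The ELBO gap.}
Let $h(x)=x-1-\log x$. For the ELBO the optimal mean is $\mu$. Twice the KL divergence is then the sum of $h$ over the eigenvalues of $\Lambda_\rho S$, so
\begin{align}
\label{eq:elbogap}
2\Delta(\rho)=\min_{S\in\cF}\big\{\tr(\Lambda_\rho S)-\log\det S\big\}-R-\log\det\Lambda_\rho.
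\end{align}
The minimum is attained, because the expression in braces has compact sublevel sets in the positive definite cone. So $\Delta(\rho)=0$ if and only if $\Lambda_\rho^{-1}\in\cF$. The minimum is a finite concave function of $\rho$ on an open interval containing $[0,\infty)$, so $\Delta$ is continuous.

\textbf{Closed forms.}
Write $\Lambda=\Lambda_\rho$. For a block-diagonal family, the optimal block $b$ is $\Lambda_{bb}^{-1}$, and
\begin{align}
\label{eq:blockgap}
2\Delta=\sum_b\log\det\Lambda_{bb}-\log\det\Lambda.
\end{align}
For the anchored and low-rank families we use the KL chain rule, as in \citet[Thms.~5 and~9]{harvey2026}. The marginal of the first $k$ coordinates and the conditional mean of the others can be matched exactly. The exact conditional precision is the trailing block $\Lambda_{>k}$. It is approximated by a free diagonal covariance or by $\epsilon I$, respectively. Hence
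\begin{align}
\label{eq:anchoredgap}
2\Delta^{\mathrm{anch}}_k=\sum_{r>k}\log\Lambda_{rr}-\log\det\Lambda_{>k},
\qquad
2\Delta^{\mathrm{LR}}=\sum_{j=1}^{R-k}h\big(\epsilon(1+\rho\nu_j)\big).
\end{align}

\section{PROOFS OF KEY RESULTS}

\subsection{Proof of Thm.~\ref{thm:monotone}: Stable Families Have a Nondecreasing Gap}
\label{app:monotone}

Fix $\rho>0$, $t\in[0,1]$, a mean $m$, and $S\in\cF$. Put
\begin{align}
Q=S^{-1},\qquad Q'=tQ+(1-t)P,\qquad \Lambda=\Lambda_\rho,\qquad \Lambda'=t\Lambda+(1-t)P=\Lambda_{t\rho}.
\end{align}
By stability, $(Q')^{-1}\in\cF$. Choose $c\in(0,1]$ with $P\succeq cQ$, and let $\theta=1-c(1-t)$.

First, we compare eigenvalues. There are invertible matrices $B$ and $B'$ with
\begin{align}
B^\top QB=I,\quad B^\top\Lambda B=\diag(1+e_i),\qquad
B'^\top Q'B'=I,\quad B'^\top\Lambda'B'=\diag(1+e_i'),
\end{align}
where both $(e_i)$ and $(e_i')$ are nonincreasing. By the Courant--Fischer theorem, they are the max-min values of
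\begin{align}
g(x)=\frac{x^\top(\Lambda-Q)x}{x^\top Qx}
\qquad\text{and}\qquad
\bar g(x)=\frac{x^\top(\Lambda'-Q')x}{x^\top Q'x}=\frac{t\,x^\top Qx}{x^\top Q'x}\,g(x).
\end{align}
The factor in front of $g(x)$ lies between $0$ and $t/(t+(1-t)c)\le\theta$. Thus $\theta\min(g,0)\le\bar g\le\theta\max(g,0)$. Nondecreasing functions commute with maxima and minima, so
\begin{align}
\label{eq:shrink}
\theta\min(e_i,0)\le e_i'\le\theta\max(e_i,0).
\end{align}
That is, $e_i'=\theta_ie_i$ for some $\theta_i\in[0,\theta]$.

Second, we build the channel. By Eq.~\eqref{eq:shrink}, $(1+e_i')^{-1}$ lies between $1$ and $(1+e_i)^{-1}$. Choose $a_i\in[0,1]$ with
\begin{align}
(1+e_i')^{-1}=a_i(1+e_i)^{-1}+1-a_i.
\end{align}
Let $\cT$ send $w$ to $B'z'$, where
\begin{align}
z=B^{-1}w,\qquad z_i'=\sqrt{a_i}\,z_i+\sqrt{1-a_i}\,\xi_i,
\end{align}
and $\xi\sim\cN(0,I)$ is independent of $w$. If $w\sim\cN(m,Q^{-1})$, then $z$ and $z'$ both have covariance $I$. The output is then $\cN(m',(Q')^{-1})$ for some $m'$. If $w\sim\cN(0,\Lambda^{-1})$, then $z'$ is centered with covariance $\diag((1+e_i')^{-1})$. The output is then $\cN(0,(\Lambda')^{-1})$. Data processing gives
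\begin{align}
\Delta(t\rho)\le\cD\big(\cN(m',(Q')^{-1}),\cN(0,(\Lambda')^{-1})\big)\le\cD\big(\cN(m,S),\cN(0,\Lambda^{-1})\big).
\end{align}
Taking the infimum over $(m,S)$ proves $\Delta(t\rho)\le\Delta(\rho)$.

Finally, consider the ELBO, and let $S$ be optimal at $\rho$. The function $e\mapsto h(1+e)$ is convex, nonnegative, and zero at zero. Therefore
\begin{align}
2\Delta(t\rho)\le\sum_ih(1+\theta_ie_i)\le\theta\sum_ih(1+e_i)=2\theta\Delta(\rho).
\end{align}
The constant $c$ does not depend on $t$, so this is Eq.~\eqref{eq:strict}.~$\blacksquare$

\subsection{Proof of Cor.~\ref{cor:stable}: Stability for Diagonal Priors}
\label{app:stable}

All the listed families are scale-free and closed. For $\cF_k$, closedness holds because a bound on $VV^\top+D$ bounds both $V$ and $D$.

Adding the diagonal matrix $uP$ to $S^{-1}$ preserves off-diagonal zeros. It also preserves the form $S^{-1}=VV^\top+D$. This proves stability in (a) and for the LRD precision family.

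For $\cF_k$, the covariances with $D\succ0$ are dense. By the Woodbury identity, their inverses are exactly the matrices
\begin{align}
\label{eq:woodbury}
A-UU^\top\succ0,\qquad A\text{ diagonal},\quad U\in\mathbb{R}^{R\times k}.
\end{align}
Indeed, $(D+VV^\top)^{-1}=D^{-1}-D^{-1}V(I+V^\top D^{-1}V)^{-1}V^\top D^{-1}$. Conversely, Eq.~\eqref{eq:woodbury} implies $A\succ0$ and $I-U^\top A^{-1}U\succ0$, and the inverse is $A^{-1}+A^{-1}U(I-U^\top A^{-1}U)^{-1}U^\top A^{-1}$. Adding $uP$ preserves the form in Eq.~\eqref{eq:woodbury}. Stability on all of $\cF_k$ follows by continuity and closedness.

For the last claim, Eq.~\eqref{eq:anchoredgap} gives
\begin{align}
2\big(\Delta_k^{\mathrm{anch}}-\Delta_{k+1}^{\mathrm{anch}}\big)=\log\Lambda_{k+1,k+1}+\log\det\Lambda_{>k+1}-\log\det\Lambda_{>k}.
\end{align}
By Eq.~\eqref{eq:blockgap}, this is twice a block-diagonal gap for the regression on features $k+1,\dots,R$. It is nondecreasing in $\rho$ by Thm.~\ref{thm:monotone}. Now repeat the comparison in the proof of Thm.~\ref{thm:compare}, with $\ell-\Delta_{k+1}^{\mathrm{anch}}$ in place of $\ell$.~$\blacksquare$

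\subsection{Proof of Thm.~\ref{thm:floor}: The Floor on the Predictive Variance}
\label{app:floor}

Rescaling and permuting coordinates preserves $\cF_k$, stationarity, and $\tr(GS)$. So assume $P=I$ and $G_{rr}=d_r$. Put $\Lambda=I+\rho G$ and $Q=S^{-1}$. The gradient of the ELBO in $S$ is $(Q-\Lambda)/2$, so stationarity gives
\begin{align}
\label{eq:foc}
(\Lambda-Q)V=0,\qquad D_{rr}(\Lambda-Q)_{rr}=0\quad\text{for all $r$.}
\end{align}
Hence $\tr((\Lambda-Q)S)=0$, that is, $\tr(\Lambda S)=R$. (\citet{odgers2026} note this identity in the diagonal case.) It follows that
\begin{align}
\label{eq:trace}
\rho\tr(GS)=R-\tr(S).
\end{align}

Let $j=\operatorname{rank}(V)\le k$. Write $VV^\top=WW^\top$, where $W\in\mathbb{R}^{R\times j}$ has the same column space as $V$. Then $QW=\Lambda W$. Define
\begin{align}
S_1=W(W^\top QW)^{-1}W^\top,\qquad S_2=S-S_1,
\end{align}
with $S_1=0$ if $j=0$.

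First, $W^\top QW=W^\top\Lambda W\succeq W^\top W$, so $\tr(S_1)\le j$.

Second, $Q^{1/2}S_1Q^{1/2}$ is an orthogonal projection of rank $j$. So $S_2$ is positive semidefinite of rank $R-j$. From $WW^\top\preceq S$ we get $W^\top QW\preceq I$. Thus $S_1\succeq WW^\top$, and so $S_2\preceq D$.

Third, let $\mathbf{e}_r$ be the $r$-th coordinate vector. From $D_{rr}\mathbf{e}_r\mathbf{e}_r^\top\preceq S$ we get $D_{rr}Q_{rr}\le1$. By Eq.~\eqref{eq:foc}, $D_{rr}\Lambda_{rr}\le1$. Therefore
\begin{align}
S_2\preceq D\preceq\diag\big((1+\rho d_r)^{-1}\big).
\end{align}
By monotonicity of eigenvalues, $\tr(S_2)$ is at most the sum of the $R-j$ largest entries on the right. Substituting into Eq.~\eqref{eq:trace},
\begin{align}
\rho\tr(GS)\ge R-j-\sum_{r>j}\frac1{1+\rho d_r}=\psi_j(\rho)\ge\psi_k(\rho).\qquad\blacksquare
\end{align}

\subsection{Proof of Thm.~\ref{thm:ceiling}: The Ceiling on the SNR}
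\label{app:ceiling}

The terms of the ELBO that involve $\sigma_n$ are
\begin{align}
-N\log\sigma_n-\frac{1}{2\sigma_n^2}\Big(\|y-\sigma_f\Phi m\|_2^2+\sigma_f^2\tr(GS)\Big).
\end{align}
Stationarity in $m$ gives $m=\mu$. Stationarity in $\sigma_n$ and Thm.~\ref{thm:floor} then give
\begin{align}
\label{eq:budget}
\psi_k(\hat\rho)\le\hat\rho\tr(G\hat S)=N-\frac{\|(I+\hat\rho K)^{-1}y\|_2^2}{\hat\sigma_n^2}<N.
\end{align}

For (a), let $j=N+k$. Each of the $N$ terms of $\psi_k(\hat\rho)$ with $k<r\le j$ is at least $\hat\rho d_j/(1+\hat\rho d_j)$. Each term with $r>j$ is at least $\hat\rho d_r/(1+\hat\rho d_j)$. Hence
\begin{align}
\frac{N\hat\rho d_j+\hat\rho T_j}{1+\hat\rho d_j}<N,
\end{align}
which simplifies to $\hat\rho T_j<N$. So $\hSNR=\hat\rho T_0/N<T_0/T_j$.

For (b), Thm.~\ref{thm:compare} gives $\hat\sigma_n^2=L(\hat\rho)/N$. Also,
\begin{align}
L(\rho)-\|(I+\rho K)^{-1}y\|_2^2=\sum_i\frac{\tilde y_i^2\rho\lambda_i}{(1+\rho\lambda_i)^2}.
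\end{align}
So Eq.~\eqref{eq:budget} becomes $\psi_k(\hat\rho)\le\Gamma(\hat\rho)$. The function
\begin{align}
\rho\,\Gamma(\rho)=\frac{N}{L(\rho)}\sum_i\tilde y_i^2\lambda_i\Big(\frac{\rho}{1+\rho\lambda_i}\Big)^2
\end{align}
is nondecreasing. Cor.~\ref{cor:stable} gives $\hat\rho\le\rho^*$, and Eq.~\eqref{eq:score} gives $\Gamma(\rho^*)=\gamma^*$. Therefore
\begin{align}
\hat\rho\,\psi_k(\hat\rho)\le\hat\rho\,\Gamma(\hat\rho)\le\rho^*\gamma^*.
\end{align}
Finally, use $\psi_k(\rho)\ge\rho T_k/(1+\rho d_{k+1})$ and put $t=\hat\rho/\rho^*$. We obtain $t^2\le at+b$, with $a=\gamma^*d_{k+1}/T_k$ and $b=\gamma^*/(\rho^*T_k)$. Thus $t\le a+\sqrt b$. Substituting $\rho^*=N\,\SNR^*/T_0$ gives Eq.~\eqref{eq:ratio}.~$\blacksquare$

\subsection{Proof of Thm.~\ref{thm:converse}: Stability Is Necessary}
\label{app:converse}

First, we choose the design. Since $\cF$ is scale-free and not stable, there are $Q$ and $r_0>0$ with $Q^{-1}\in\cF$ and $(P+r_0Q)^{-1}\notin\cF$. Let $\Phi$ be $Q^{1/2}$ with one zero row appended. Then $G=Q$, and $K$ has eigenvalues $\lambda_1,\dots,\lambda_R>0$ and $\lambda_N=0$. By App.~\ref{app:prelim}, $\Delta$ is continuous and $\Delta(r_0)>0$. For the feasible covariance $S=(\rho Q)^{-1}$, we have $\Lambda_\rho S\to I$. So $\Delta(\rho)\to0$ as $\rho\to\infty$.

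Second, we define a one-parameter set of targets. For $r>0$, let $y^{(r)}$ have $\tilde y_i^2=1+r\lambda_i$, and let $\ell_r$ be its profile in Eq.~\eqref{eq:profile}. With $a_i=(1+r\lambda_i)/(1+\rho\lambda_i)$,
\begin{align}
\label{eq:amgm}
C(r,\rho):=2\ell_r(r)-2\ell_r(\rho)=N\log\Big(\frac1N\sum_ia_i\Big)-\sum_i\log a_i.
\end{align}
By the AM--GM inequality, $C\ge0$. Since $a_N=1$, equality holds only at $\rho=r$. So the evidence for $y^{(r)}$ has the unique maximizer $\rho^*=r$. Also, $C\ge-N\log N-\sum_i\log a_i$, which tends to infinity as $\rho\to\infty$, uniformly for bounded $r$. Hence the ELBO attains its maximum, and its optimal values of $\rho$ are the minimizers of $C(r,\cdot)+2\Delta$.

Third, we choose $r$. Let $H=\min_\rho\{C(r_0,\rho)+2\Delta(\rho)\}$. The first term vanishes only at $\rho=r_0$, where the second is positive, so $H>0$. Choose $r_1>r_0$ and then $\eta>0$ such that $2\Delta(r_1)+\eta(r_1-r_0)<H$. On $[r_0,\infty)\times[0,\infty)$, the function
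\begin{align}
F(r,\rho)=C(r,\rho)+2\Delta(\rho)+\eta(r-r_0)
\end{align}
is continuous with compact sublevel sets. Let $\bar r$ be the first coordinate of a minimizer. Since $F(r_1,r_1)<H\le F(r_0,\rho)$ for all $\rho$, we have $\bar r>r_0$.

Finally, take $y=y^{(\bar r)}$, and let $\hat\rho$ come from any global maximizer of the ELBO. Then $(\bar r,\hat\rho)$ minimizes $F$, and $\bar r$ is interior. So $\partial_rC(\bar r,\hat\rho)=-\eta<0$. With $b_i=\lambda_i/(1+\bar r\lambda_i)$, differentiating Eq.~\eqref{eq:amgm} gives
\begin{align}
\partial_rC(\bar r,\hat\rho)=\frac{N\sum_ia_ib_i-\sum_ia_i\sum_ib_i}{\sum_ia_i}
=\frac{\sum_{i<j}(a_i-a_j)(b_i-b_j)}{\sum_ia_i}.
\end{align}
If $\hat\rho\le\bar r$, then $a_i$ and $b_i$ are both nondecreasing functions of $\lambda_i$, and the right side is nonnegative. This is a contradiction, so $\hat\rho>\bar r=\rho^*$.~$\blacksquare$

\subsection{Proof of Cor.~\ref{cor:unstable}: Unstable Examples}
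\label{app:unstable}

Each family is scale-free and closed. For Kronecker products, closedness follows after normalizing $\tr(A)=1$. It remains to violate stability.

\textbf{Correlated priors.}
We use a sign obstruction familiar from factor analysis \citep[see][]{shapiro1982}. No $k+2$ vectors $U_i\in\mathbb{R}^k$ have pairwise negative inner products. Otherwise, take a nontrivial relation $\sum_ic_iU_i=0$ with $\sum_ic_i=0$. The vector $\sum_{c_i>0}c_iU_i=\sum_{c_i<0}|c_i|U_i$ would then have negative squared norm.

So no matrix of the form in Eq.~\eqref{eq:woodbury} has all off-diagonal entries positive in its leading $(k+2)\times(k+2)$ block. This sign pattern is an open condition. By density, no $S\in\cF_k$ has an inverse with this pattern.

Permutations and sign changes of coordinates preserve $\cF_k$, so assume $P_{12}>0$. Let $Q$ have unit diagonal. Set $Q_{ij}=\eta$ for distinct $i,j\le k+2$ with $\{i,j\}\ne\{1,2\}$, and set all other entries to zero. For small $\eta>0$, $Q\succ0$. Deleting the $k$ indices $3,\dots,k+2$ leaves a diagonal matrix. So $Q^{-1}$ is anchored up to permutation, and $Q^{-1}\in\cF_k$. For small $u>0$, however, $Q+uP$ has the forbidden sign pattern.

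\textbf{Kronecker covariances.}
The family is closed under inversion. The diagonal entries $A_{ii}B_{jj}$ of a Kronecker product form a rank-one array. Take $Q=\diag(2,1,\dots,1)\otimes\diag(2,1,\dots,1)$. The array for $Q+uI$ has the minor $(4+u)(1+u)-(2+u)^2=u\ne0$.

\textbf{Banded covariances.}
Let $S$ have unit diagonal, entries $\frac12$ at $(1,2)$, $(2,b+2)$ and their transposes, and zeros elsewhere. Then $S\succ0$ is banded, and $(S^{-1}+uI)^{-1}=S-uS^2+O(u^2)$. The $(1,b+2)$ entry of this matrix is $-u/4+O(u^2)$, and it lies outside the band.

\textbf{Unbounded overestimation.}
Let $\Phi$ be $I_2$ with one zero row appended, and let
\begin{align}
P=\frac12\begin{bmatrix}\kappa+1&\kappa-1\\ \kappa-1&\kappa+1\end{bmatrix}.
\end{align}
The eigenvalues of $K$ are $1$, $1/\kappa$, and $0$. Take $\tilde y_i^2=1+\lambda_i$, so that $\rho^*=1$ by Eq.~\eqref{eq:amgm}. By Eqs.~\eqref{eq:profile} and~\eqref{eq:blockgap}, the diagonal ELBO minimizes
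\begin{align}
3\log L(\rho)+2\log\Big(\frac{\kappa+1}2+\rho\Big),\qquad L(\rho)=\frac2{1+\rho}+\frac{\kappa+1}{\kappa+\rho}+1.
\end{align}
This tends to infinity with $\rho$, so a minimizer exists. Since $L\le5$ and $-L'\ge2/(1+\rho)^2$, its derivative is at most $-\frac{6}{5(1+\rho)^2}+\frac4{\kappa+1}$. That is negative whenever $(1+\rho)^2\le\kappa/4$. Hence $\hat\rho\ge\sqrt\kappa/2-1$.~$\blacksquare$

\subsection{Proof of Thm.~\ref{thm:exact}: The Exact Gap for Repeated Features}
\label{app:exact}

Here $\Lambda=I+\rho11^\top$. The upper bound is Eq.~\eqref{eq:anchoredgap}. For the lower bound, let $\rho>0$ and $S=VV^\top+D$. By continuity and permutation symmetry, assume $D=\diag(\delta)$ with $\delta_1>\dots>\delta_R>0$.

First, we eliminate $V$, in the manner of maximum likelihood factor analysis \citep{joreskog1967}. Let $\eta_i$ and $\beta_i$ be the eigenvalues of $\Lambda^{1/2}S\Lambda^{1/2}$ and $\Lambda^{1/2}D\Lambda^{1/2}$, in nonincreasing order. The matrices differ by a positive semidefinite matrix of rank at most $k$. So Weyl's inequalities give $\eta_i\ge\beta_i\ge\eta_{i+k}$ for $i\le n$. If $\beta_i\ge1$, then $h(\eta_i)\ge h(\beta_i)$. If $\beta_i<1$, then $h(\eta_{i+k})\ge h(\beta_i)$. The indices of the first kind form an initial segment, so no $\eta$ is used twice. Hence
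\begin{align}
\label{eq:topn}
2\KL{\cN(0,S)}{\cN(0,\Lambda^{-1})}=\sum_{i=1}^Rh(\eta_i)\ge\sum_{i=1}^nh(\beta_i).
\end{align}

Second, we reduce to dimension $n$. The $\beta_i$ are also the eigenvalues of $D^{1/2}\Lambda D^{1/2}=D+\rho\sqrt\delta\sqrt\delta^{\,\top}$. The secular equation for this rank-one update \citep{golub1973} is
\begin{align}
\label{eq:secular}
\prod_{i=1}^R\frac{z-\beta_i}{z-\delta_i}=1-\sum_{r=1}^R\frac{\rho\,\delta_r}{z-\delta_r},
\end{align}
and its roots interlace strictly: $\beta_1>\delta_1>\beta_2>\dots>\beta_R>\delta_R$. Define $x_1,\dots,x_n$ by the partial fraction expansion
\begin{align}
\label{eq:truncated}
\prod_{i=1}^n\frac{z-\beta_i}{z-\delta_i}=1-\sum_{r=1}^n\frac{x_r\delta_r}{z-\delta_r}.
\end{align}
Comparing the residues of Eqs.~\eqref{eq:secular} and~\eqref{eq:truncated} at $\delta_r$, for $r\le n$, gives
\begin{align}
\rho=x_r\prod_{j>n}\frac{\delta_r-\beta_j}{\delta_r-\delta_j}.
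\end{align}
Each factor lies in $(0,1)$, because $\delta_j<\beta_j<\delta_r$. So $x_r\ge\rho$.

Finally, expand Eq.~\eqref{eq:truncated} at $z=\infty$ and evaluate it at $z=0$. With all indices running from $1$ to $n$, this gives
\begin{align}
\sum_i\beta_i=\sum_r\delta_r(1+x_r),\qquad \prod_i\beta_i=\Big(1+\sum_rx_r\Big)\prod_r\delta_r.
\end{align}
Therefore
\begin{align}
\sum_ih(\beta_i)=\sum_rh\big(\delta_r(1+x_r)\big)+\sum_r\log(1+x_r)-\log\Big(1+\sum_rx_r\Big).
\end{align}
The first sum is nonnegative. The remainder is nondecreasing in each $x_r\ge0$, so it is at least $n\log(1+\rho)-\log(1+n\rho)$. With Eq.~\eqref{eq:topn}, this proves the claim.~$\blacksquare$

\subsection{Proof of Cor.~\ref{cor:sharp}: Sharpness}
\label{app:sharp}

The only nonzero eigenvalue of $K$ is $\lambda_1=R$, with eigenvector $v$. So $\SNR=R\rho/N$.

For (a), $L(\rho)=1/(1+R\rho)$. By Thm.~\ref{thm:exact},
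\begin{align}
2(\ell-\Delta)&=(N-1)\log(1+R\rho)+\log(1+n\rho)-n\log(1+\rho),\\
2(\ell-\Delta)'&\ge\frac{Nn}{1+n\rho}-\frac n{1+\rho}=\frac{n\big(N-1-(n-N)\rho\big)}{(1+n\rho)(1+\rho)},
\end{align}
where we used $R/(1+R\rho)\ge n/(1+n\rho)$. If $n\le N$, the derivative is positive everywhere. If $n>N$, then $\ell-\Delta\to-\infty$, so a maximizer exists. The derivative is positive for $\rho<(N-1)/(n-N)$, which gives the lower bound. The upper bound is Thm.~\ref{thm:ceiling}(a).

For (b), put $z=R\rho$ and $z^*=Ns_0$. Take $\tilde y_1^2=1+z^*$ and $\tilde y_i^2=1$ for $i\ge2$. By Eq.~\eqref{eq:amgm}, $\rho^*=z^*/R$. So $\SNR^*=s_0$ and $\gamma^*=z^*/(1+z^*)\to1$. For these targets,
\begin{align}
L=N-1+\frac{1+z^*}{1+z},\qquad \Gamma=\frac{Nz(1+z^*)}{(1+z)^2L}.
\end{align}
Since $L\ge N-1$, we have $\ell-\Delta\to-\infty$, and a maximizer exists. Eq.~\eqref{eq:score} and Thm.~\ref{thm:exact} give
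\begin{align}
\label{eq:sharpfoc}
2\rho(\ell-\Delta)'=\Gamma-\psi_k-\omega,\qquad
\omega=\frac z{1+z}-\frac{n\rho}{1+n\rho}\in\Big[0,\frac1{1+cz}\Big].
\end{align}
We have $\psi_k+\omega\le2z$. Since $L\le N+z^*$, we also have $\Gamma\ge\frac{Ns_0}{1+s_0}\cdot\frac{z}{(1+z)^2}$. So $\ell-\Delta$ is strictly increasing while $(1+z)^2<\frac{Ns_0}{2(1+s_0)}$, and hence $\hat z\to\infty$.

At $\hat z$, it follows that $L/N\to1$, $\omega\to0$, and $\Gamma=(1+o(1))\,z^*/\hat z$. The left side of Eq.~\eqref{eq:sharpfoc} vanishes there, and $z^*/\hat z\ge1$ by Cor.~\ref{cor:stable}. Thus $\psi_k(\hat\rho)=(1+o(1))\,\rho^*/\hat\rho$, which is the claim.~$\blacksquare$

\end{document}
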